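# Transferability of Hodge Spectra and a Sharp Cheeger-Type Inequality for Dense Simplicial Complexes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Topological signal processing (TSP) uses Hodge Laplacians to analyze signals on simplices. Complexon shift operators have transferable spectra, but they act only on vertex signals. We prove a transferability theorem for the Hodge Laplacians of an arbitrary $n$-vertex simplicial complex. With high probability, every normalized eigenvalue of a random sample of about $q$ vertices lies within $O(\log q/\sqrt q)$ of the normalized spectrum of the complex. Moreover, a spectral gap $\lambda n$ survives in samples of $\widetilde O(1/\lambda)$ vertices. We use this to recover the half of Cheeger's inequality that passes from spectrum to expansion, which is known to fail modulo 2 in higher dimensions. A gap $\lambda n$ in degrees at most $k$ forces coboundary expansion $\widetilde\Omega(\lambda^{k+2})$ over the reals, and over every field of characteristic above $\exp(\widetilde O(\lambda^{-(k+1)}))$. Both exponents are optimal for every $k\ge1$. Over an arbitrary field, we show that expansion is polynomially equivalent to acyclicity of random samples.

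## I. Introduction

A signal processing method is transferable if what it establishes on a small network remains valid on a large one. For dense graphs, graphons provide such guarantees [1]. For dense simplicial complexes, Zhang, Jian, Ji, Tay and Wen [2] built a shift operator on the complexons of [3] and proved that its eigenvalues converge. Related operators on hypergraph limits are studied in [4]. These operators act on vertex signals. The topological content of TSP, namely the splitting of a signal into gradient, curl and harmonic parts, comes from Hodge Laplacians [5]. Two questions arise for them in the dense setting of [2].

The first question is how many vertices a sample needs in order to inherit the spectral gaps of a large complex. Quantitative sampling results are available for Laplacians of piecewise Lipschitz graphons [6], for the algebraic connectivity of graphs [7], and for matrices with bounded entries [8]. In higher degrees, removing a vertex removes many rows of the Laplacian at once and also changes its diagonal.

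The second question is what a Hodge gap says about signals. By definition, it says that a flow whose curl has small energy is close in energy to a gradient. For gross errors, one wants a flow whose curl is *sparse* to equal a gradient outside a *sparse* set. This property is coboundary expansion [9], [10]. For graphs it follows from a gap by Cheeger's inequality, and Dotterrer and Kahle [11] asked for a higher-dimensional version.

With $\mathbb Z_2$ coefficients the implication fails, even for dense complexes [12] and for triangulated balls [13]. The positive results of [14], [15] concern different isoperimetric constants. Standard criteria for expansion require expansion of links [16], or symmetry [17], [18].

In this work, we answer the first question and use the answer to settle the second for dense complexes, up to logarithmic factors. We assume nothing about links, symmetry, or regularity of a limit object. Our contributions are the following:

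- We prove that vertex sampling creates no spurious Hodge eigenvalues, with an error that is optimal up to one logarithm (Theorem 1).
- We bound coboundary expansion from below, and the exponent of integral homology from above, in terms of the normalized Hodge gap alone (Theorem 2).
- We characterize coboundary expansion over any field by the homology of samples (Theorem 3).
- We construct complexes showing that both exponents in Theorem 2 are optimal (Theorem 4).

Section II fixes notation, Sections III to V state the results, and the appendices contain the proofs.

## II. Preliminaries

In this section, we define the two quantities to be compared. We fix an integer $k\ge0$. The letters $c$ and $C$ denote positive constants that depend only on $k$ and may change between occurrences.

### A. Simplicial Complex and Its Signals

Let $F$ be a simplicial complex with vertex set $\mathcal V$, where $|\mathcal V|=n\ge1$. We include the empty face, of dimension $-1$. We write $F[S]$ for the subcomplex induced on $S$, and $\operatorname{lk}(\rho)$ for the link of a face $\rho$.

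For an abelian group $G\neq0$, a $j$-signal, or $j$-cochain, is an alternating $G$-valued function on ordered $j$-faces. These form a group $C^j$, with $C^{-1}=G$ and $C^j=0$ for $j<-1$. The coboundary is
$$\delta f(v_0,\dots,v_{j+1})=\sum_i(-1)^if(v_0,\dots,\widehat{v_i},\dots,v_{j+1}).$$
Put $B^j=\delta C^{j-1}$. All homology and cohomology is reduced. A complex is *$k$-acyclic* over a field if $H^j=0$ for all $j\le k$.

### B. Hodge Laplacian

For real signals, let $L_j=\delta^*\delta$ on $C^j$. For example, the diagonal of $L_1/n$ lists the edge weights of the raised adjacency matrix $\mathbf N^{(2)}$ of [2].

Let $\Sigma_j(F)$ be the set of eigenvalues of $L_j$ on $(B^j)^\perp$. The following facts are standard [19]. We have $\Sigma_j\subseteq[0,n]$ and $\Sigma_{-1}=\{n\}$. Zero belongs to $\Sigma_j$ exactly when $H^j(F;\mathbb R)\ne0$. The Hodge Laplacian $\delta^*\delta+\delta\delta^*$ has spectrum $\Sigma_j\cup(\Sigma_{j-1}\setminus\{0\})$.

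**Definition 1.** The *normalized Hodge gap* of $F$ is
$$\lambda(F)=\frac1n\min\bigcup_{j=-1}^k\Sigma_j(F).$$

### C. Coboundary Expansion

Let $|f|$ be the number of faces on which $f$ is nonzero, and put $|f|_B=\min_{g\in B^j}|f-g|$.

**Definition 2.** The *normalized coboundary expansion* $h(F;G)$ is the largest $h$ such that $|\delta f|\ge hn|f|_B$ for all $f\in C^j(F;G)$ and $-1\le j\le k$.

Both $\lambda$ and $h$ lie in $[0,1]$. Division by $n$ is the normalization under which eigenvalues converge in [2].

## III. Transferability of Hodge Spectra

In this section, we compare a complex with a random induced subcomplex. Let $S$ contain each vertex independently with probability $p\in(0,1]$.

**Theorem 1 (Transferability).** Let $-1\le j\le k$, $z\ge0$ and $\gamma>0$, and suppose that $\operatorname{dist}(z,\Sigma_j(F))\ge\gamma$. Fix $U\subseteq\mathcal V$ and an integer $\ell\ge\log(3+pn+|U|)$, and put
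$$\varepsilon=C\ell\sqrt{(z+\gamma)/p}.$$
Each of the following holds with probability at least $1-5e^{-\ell}$.

(a) $\operatorname{dist}\big(z,\,p^{-1}\Sigma_j(F[S])\big)\ge\gamma-\varepsilon$.

(b) If $z=0$ and $\varepsilon<\gamma$, then $H^j(F[S\cup U];\mathbb R)=0$.

*Proof.* See Appendix A. ∎

For $z=0$, part (a) turns a gap $\gamma$ into a gap of at least $p\gamma-C\ell\sqrt{p\gamma}$. The logarithm involves the size of the sample rather than $n$. Hence $O(\lambda^{-1}\log^2(3/\lambda))$ vertices suffice to retain half of a normalized gap $\lambda$.

The error is optimal up to the factor $\ell$. Indeed, the gap of a complete bipartite graph is the size $\gamma$ of its smaller side, and the sampled size of that side fluctuates by order $\sqrt{p\gamma}$ when $p\le1/2$.

**Corollary 1.** Let $q=pn\ge3$. With probability at least $1-C/q$, every point of $\Sigma_j(F[S])/q$ lies within $C\log q/\sqrt q$ of $\Sigma_j(F)/n$.

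*Proof.* See Appendix A. ∎

## IV. Spectral Gap and Coboundary Expansion

In this section, we state the main result.

**Theorem 2 (Cheeger-type inequality).** Suppose that $\lambda=\lambda(F)>0$, and put
$$Q=\frac{\log^2(3/\lambda)}{\lambda},\qquad P=\big\lceil\exp(CQ^{k+1})\big\rceil .$$
If multiplication by $P!$ is a bijection of $G$, then
$$h(F;G)\ \ge\ c\,Q^{-(k+2)}.$$
In particular, this holds for every field of characteristic zero or greater than $P$. Moreover, $(P!)^{k+2}$ annihilates $H_j(F;\mathbb Z)$ for all $j\le k$.

*Proof.* See Appendix B. ∎

For example, take $k=1$ and a real edge flow whose curl is nonzero on at most $\eta n^3$ triangles. The flow then equals a gradient outside at most $CQ^3\eta n^2$ edges, however large the errors are.

The remaining characteristics are also governed by samples.

**Definition 3.** Let $q\ge1$ be an integer. We call $F$ *$q$-locally acyclic* over a field $\mathbb F$ if, for every $U\subseteq\mathcal V$ with $|U|\le2^{k+2}q$, there is a random set $R\subseteq\mathcal V$ such that:

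1. in every outcome, $|R|\le q$ and $F[U\cup R]$ is $k$-acyclic over $\mathbb F$;
2. $\mathbb P(\tau\subseteq R)\le2(q/n)^{|\tau|}$ for every $\tau\subseteq\mathcal V$.

For instance, one may take $q$ uniform draws conditioned on the acyclicity in condition 1, provided that this event has probability at least $1/2$.

**Theorem 3 (Local characterization).** Let $\mathbb F$ be any field.

(a) If $F$ is $q$-locally acyclic over $\mathbb F$, then $h(F;\mathbb F)\ge cq^{-(k+2)}$.

(b) If $h=h(F;\mathbb F)>0$, then $F$ is $q$-locally acyclic over $\mathbb F$ for some $q\le(2/h)^C$.

*Proof.* See Appendices B and C. ∎

The proof of Theorem 2 shows that $F$ is $O(Q)$-locally acyclic over $\mathbb R$. So the bound of Theorem 2 can fail modulo a prime only if some induced subcomplex on $O(Q)$ vertices has torsion at that prime. This applies to the dense examples of [12], although their own homology can be torsion-free.

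## V. Synthetic Examples

In this section, we show that Theorem 2 can be improved only in its constants and logarithms, as far as expansion and characteristic are concerned.

**Theorem 4 (Sharpness).** Let $k\ge1$. For every sufficiently large $m$ and every integer $t\ge1$, there is a $(k+1)$-dimensional complex $F$ on $n=2mt$ vertices, with complete $k$-skeleton, such that
$$\lambda(F)\ge c/m,\qquad h(F;\mathbb R)\le Cm^{-(k+2)},$$
and $H^k(F;\mathbb F_{\mathfrak p})\ne0$ for some prime $\mathfrak p\ge\exp(cm^{k+1})$.

*Proof.* See Appendix D. ∎

These complexes satisfy $h(F;\mathbb R)\le C\lambda^{k+2}$, and they have zero expansion in a characteristic at least $\exp(c\lambda^{-(k+1)})$. Thus the linear bound $h\ge\lambda/2$ for graphs becomes cubic for edge signals.

## VI. Conclusion

We showed that the Hodge gaps of any simplicial complex pass to random samples whose size does not depend on $n$. As a consequence, a linear gap implies stability against sparse errors, with optimal exponent $k+2$, and bounds the primes that can occur in homology. We have not determined the optimal logarithmic factors. We also leave open whether a gap in degree $k$ alone implies expansion in that degree.

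## Appendix A: Proof of Theorem 1 and Corollary 1

We replace sampling by a diffusion of vertex weights and follow a trace of the resolvent along it. Resolvent moments are used to exclude eigenvalues in [20], and rounding by absorbed random walks is familiar from [21]. The estimate specific to Hodge Laplacians is Lemma 1.

Let $Y$ be a complex with positive vertex weights $w$. Give a face $\sigma$ the weight $\prod_{v\in\sigma}w_v$, and use the corresponding inner products. The adjoint of $\delta$ is
$$\delta^*_w=\sum_vw_v\iota_v,$$
where $\iota_vg(\sigma)=g(v\sigma)$, read as zero unless $v\notin\sigma$ and $\sigma\cup\{v\}\in Y$. Let $\Pi_v$ be the projection onto the faces containing $v$. Directly from these definitions,
$$w_v\iota_v=\delta_w^*\Pi_v-\Pi_v\delta_w^*,\qquad \|w_v\iota_vg\|^2=w_v\|\Pi_vg\|^2.\tag{1}$$

The map $\delta_w^*\delta$ induces an operator $L(w)$ on the fixed space $C^j/B^j$. This operator is linear in $w$ and self-adjoint for the quotient norm. Denote its spectrum by $\Sigma(Y,w)$. If all weights equal $b$, then $\Sigma(Y,w)=b\Sigma_j(Y)$.

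List the eigenvalues with multiplicity as $\nu_\alpha$, and put $\mu_\alpha=\nu_\alpha-z$. For an even integer $r\ge2$, define
$$\Phi(w)=\operatorname{tr}(L(w)-z)^{-r}=\sum_\alpha\mu_\alpha^{-r}.$$
This function is smooth wherever $z\notin\Sigma(Y,w)$.

**Lemma 1.** Suppose that $z\notin\Sigma(Y,w)$ and that $w_v\le b$ for all $v$ in a set $M$. Put $\theta_\alpha=\sqrt{b\nu_\alpha}/|\mu_\alpha|$. Then
$$\sqrt b\sum_{v\in M}w_v^{3/2}\left|\frac{\partial^2\Phi}{\partial w_v^2}\right|\le4(k+2)\sum_\alpha\mu_\alpha^{-r}\big(r^2\theta_\alpha^2+r\theta_\alpha\big).$$

*Proof.* Choose orthonormal eigenvectors $\varphi_\alpha\perp B^j$ and fix $v$. The matrix of $w_v\,\partial L/\partial w_v$ in this basis is $D_{\beta\alpha}=\langle\varphi_\beta,w_v\iota_v\delta\varphi_\alpha\rangle$. Write $\Pi_{\alpha\beta}=\langle\varphi_\alpha,\Pi_v\varphi_\beta\rangle$. By (1),
$$D_{\beta\alpha}=\langle\delta\varphi_\beta,\Pi_v\delta\varphi_\alpha\rangle-\nu_\alpha\Pi_{\alpha\beta}.$$
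The first term is symmetric in $\alpha$ and $\beta$, so
$$D_{\alpha\beta}=D_{\beta\alpha}+(\mu_\alpha-\mu_\beta)\Pi_{\alpha\beta}.\tag{2}$$
Bessel's inequality and (1) give
$$\sum_\beta D_{\beta\alpha}^2\le w_v\|\Pi_v\delta\varphi_\alpha\|^2,\qquad\sum_\beta\Pi_{\alpha\beta}^2\le\|\Pi_v\varphi_\alpha\|^2.\tag{3}$$

Since $L$ is linear in $w$, differentiating the trace twice gives
$$w_v^2\frac{\partial^2\Phi}{\partial w_v^2}=\sum_{\alpha,\beta}g_{\alpha\beta}D_{\alpha\beta}D_{\beta\alpha},\qquad g_{\alpha\beta}=r\sum_{i=1}^{r+1}\mu_\alpha^{-i}\mu_\beta^{-(r+2-i)}.$$
The summand is symmetric. In bounding the absolute value, we may therefore restrict to $|\mu_\alpha|\le|\mu_\beta|$ at the cost of a factor 2. For these pairs,
$$|g_{\alpha\beta}|\le2r^2|\mu_\alpha|^{-r-2},\qquad |g_{\alpha\beta}(\mu_\alpha-\mu_\beta)|=r|\mu_\alpha^{-r-1}-\mu_\beta^{-r-1}|\le2r|\mu_\alpha|^{-r-1}.$$
Substitute (2), and sum over $\beta$ using (3) and the Cauchy–Schwarz inequality:
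$$w_v^2\left|\frac{\partial^2\Phi}{\partial w_v^2}\right|\le4\sum_\alpha\mu_\alpha^{-r}\left(\frac{r^2w_v\|\Pi_v\delta\varphi_\alpha\|^2}{\mu_\alpha^2}+\frac{r\sqrt{w_v}\,\|\Pi_v\varphi_\alpha\|\,\|\Pi_v\delta\varphi_\alpha\|}{|\mu_\alpha|}\right).$$
Multiply by $\sqrt{b/w_v}$ and sum over $v\in M$. The claim follows from Cauchy–Schwarz and the identities $\sum_v\|\Pi_v\varphi_\alpha\|^2=j+1$ and $\sum_v\|\Pi_v\delta\varphi_\alpha\|^2=(j+2)\nu_\alpha$. ∎

Put $C_0=40(k+2)$ and $C_1=k+2+48C_0$.

**Lemma 2.** Let $\ell\ge1$ be an integer and let $Y$ have at most $e^\ell$ vertices. Suppose that $w_v\le b$ on $M$, that $\operatorname{dist}(z,\Sigma(Y,w))\ge\gamma$, and that $\theta=\sqrt{b(z+\gamma)}/\gamma$ satisfies $C_1\ell\theta\le1/2$. Independently for each $v\in M$, raise its weight to $b$ with probability $w_v/b$, and otherwise delete it. With probability at least $1-2e^{-\ell}$, the resulting pair satisfies
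$$\operatorname{dist}(z,\Sigma(Y',w'))\ge\gamma e^{-C_1\ell\theta}.$$

*Proof.* Fix $0<\eta<\min_vw_v$. Let the weights in $M$ evolve by
$$dw_v=b^{1/4}w_v^{3/4}\,d\xi_v,$$
where the $\xi_v$ are independent Brownian motions, and stop each weight when it reaches $\eta$ or $b$.

By Itô's formula, $8\sqrt{w_v(t)/b}+t$ is a martingale until absorption. The expected absorption time is therefore at most 8 from any starting point. By Markov's inequality and the Markov property, it exceeds $T=48\ell$ with probability at most $3^{-2\ell}$. Thus all weights in $M$ are absorbed by time $T$, except with probability $e^{-\ell}$. Each is a bounded martingale, so it ends at $b$ with probability $(w_v(0)-\eta)/(b-\eta)$.

As $\theta\le1/2$, we can choose an even $r\in[1/\theta,2/\theta]$. Let $d(t)=\operatorname{dist}(z,\Sigma(Y,w(t)))$, and let $t_*$ be the first time that $d(t)\le\gamma/2$. Up to time $t_*$, the bound $\nu_\alpha\le z+|\mu_\alpha|$ gives $\theta_\alpha\le2\theta$, so $r\theta_\alpha\le4$. By Lemma 1, the drift of $\Phi(w(t))$ is then at most $C_0\Phi(w(t))$. Hence $e^{-C_0t}\Phi(w(t))$, stopped at $t_*$, is a nonnegative supermartingale.

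Its initial value is at most $e^{(k+1)\ell}\gamma^{-r}$. By the maximal inequality, except with probability $e^{-\ell}$,
$$d(t)^{-r}\le\Phi(w(t))\le e^{C_1\ell}\gamma^{-r}\quad\text{for all }t\le\min(T,t_*).$$
On this event $d(t)\ge\gamma e^{-C_1\ell\theta}>\gamma/2$ throughout that interval. So $t_*>T$, and the bound holds at time $T$.

It remains to let $\eta\to0$. There are finitely many absorption patterns, and their probabilities converge to those in the statement. Fix a pattern. Let $\nu\in\Sigma(Y',w')$ have a unit eigenvector $\varphi\perp B^j(Y')$. Extend $\varphi$ by zero to $Y$, giving the deleted vertices weight $\eta$.

The norm of $\varphi$ in $C^j(Y)/B^j(Y)$ is at least 1, since coboundaries restrict to coboundaries. The signal $\delta_w^*\delta\varphi-\nu\varphi$ is $O(\eta)$ on the faces of $Y'$. It is $O(1)$ on the other faces, whose weights are $O(\eta)$. Therefore $\nu$ is within $O(\sqrt\eta)$ of $\Sigma(Y,w)$. Consequently, a pattern that violates the desired bound after deletion also violates it for all small $\eta$. Such patterns have total probability at most $2e^{-\ell}$. ∎

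We now prove Theorem 1. We may assume $\varepsilon<\gamma$. Put $\theta=\sqrt{(z+\gamma)/p}\,/\gamma$, so that $\varepsilon=C\ell\theta\gamma$.

Let $p_i=\min(1,2^ip)$, and let $s\ge0$ be the least index with $p_s=1$. Start with $S_s=\mathcal V\setminus U$ and all weights equal to 1. For $i=s-1,\dots,0$, perform the operation of Lemma 2 with
$$Y=F[S_{i+1}\cup U],\qquad M=S_{i+1},\qquad b=1/p_i,$$
and with $\ell_i=3(\ell+i)$ in place of $\ell$. Let $S_i$ be the set of survivors in $M$. It contains each vertex outside $U$ independently with probability $p_i$.

The expected number of vertices of $Y$ is at most $2^{i+1}e^\ell$. So the size hypothesis of Lemma 2 fails with probability at most $e^{-\ell-i}$. While our lower bound on the spectral distance lies in $[\gamma/2,\gamma]$, the parameter of Lemma 2 in round $i$ is at most $2^{1-i/2}\theta$. For a large enough constant $C$ in the definition of $\varepsilon$,
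$$\sum_{i\ge0}C_1\ell_i2^{1-i/2}\theta\le\frac{\varepsilon}{2\gamma}<\frac12.$$
By induction, Lemma 2 applies in every round, and the final distance is at least $\gamma e^{-\varepsilon/2\gamma}\ge\gamma-\varepsilon$. The total failure probability is at most $\sum_i3e^{-\ell-i}\le5e^{-\ell}$.

Running this argument with $U=\emptyset$ gives (a). For $z=0$ and general $U$, the final operator is invertible on $C^j/B^j$, which gives (b). ∎

For Corollary 1, we may assume that $q$ is large. By Chebyshev's inequality, $|S|\le2q$ except with probability $1/q$. In that case $p^{-1}\Sigma_j(F[S])\subseteq[0,2n]$.

Apply part (a) at each multiple $z$ of $n/\sqrt q$ in $[0,2n]$, with $\ell=\lceil2\log q\rceil$ and $\gamma_z=\min(n,\operatorname{dist}(z,\Sigma_j(F)))$, whenever $\gamma_z>0$. All these conclusions hold with probability at least $1-C/q$. A point of $p^{-1}\Sigma_j(F[S])$ is within $n/\sqrt q$ of some such $z$. This forces $\gamma_z\le Cn\log q/\sqrt q<n$, and the corollary follows. ∎

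## Appendix B: Proof of Theorem 3(a) and Theorem 2

We use Gromov's method of averaging over cones [10], developed further in [17], [18]. Here the cones are supplied by samples.

**Lemma 3.** Suppose that $F$ is $q$-locally acyclic over $\mathbb F$. There are random sets $V(\sigma)\supseteq\sigma$, indexed by the faces of dimension at most $k$, with the following properties:

1. $V(\rho)\subseteq V(\sigma)$ whenever $\rho\subseteq\sigma$, and $|V(\sigma)|\le2^{k+2}q$;
2. $F[V(\sigma)]$ is $k$-acyclic over $\mathbb F$;
3. for $j\le k$ and each $(j+1)$-face $\tau$, we have $\sum_{\dim\sigma=j}\mathbb P(\tau\subseteq V(\sigma))\le Cq^{k+2}/n$.

*Proof.* Process the faces in order of dimension, starting with the empty face. Given all earlier choices, draw $R(\sigma)$ according to Definition 3 with
$$U=\sigma\cup\bigcup_{\rho\subsetneq\sigma}R(\rho),$$
and put $V(\sigma)=U\cup R(\sigma)$. This set has at most $k+1+2^{k+1}q\le2^{k+2}q$ elements. Properties 1 and 2 follow.

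If $\tau\subseteq V(\sigma)$, each vertex of $\tau\setminus\sigma$ lies in some $R(\rho)$ with $\rho\subseteq\sigma$. There are boundedly many such assignments. Successive conditioning therefore gives $\mathbb P(\tau\subseteq V(\sigma))\le C(q/n)^{|\tau\setminus\sigma|}$. At most $Cn^{j+1-i}$ faces $\sigma$ of dimension $j$ meet $\tau$ in $i$ vertices. Together they contribute at most $Cq^{j+2-i}/n$, which proves property 3. ∎

Let $\mathbb A$ be a commutative ring over which every $F[V(\sigma)]$ has zero homology in degrees at most $k$. For each oriented $j$-face $\sigma$ with $j\le k$, choose inductively a $(j+1)$-chain $\kappa(\sigma)$ of $F[V(\sigma)]$ over $\mathbb A$ such that
$$\partial\kappa(\sigma)=\sigma-\kappa(\partial\sigma),\tag{4}$$
where $\kappa$ is extended linearly. This is possible because the right side is a cycle by induction, and it is supported in $F[V(\sigma)]$ by property 1.

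Let $G$ be an $\mathbb A$-module and $f\in C^j(F;G)$. By (4),
$$\big(f-\delta(f\circ\kappa)\big)(\sigma)=(\delta f)(\kappa(\sigma)).$$
The right side vanishes unless $V(\sigma)$ contains a face in the support of $\delta f$. Taking expectations and using property 3, we obtain
$$|f|_B\le Cq^{k+2}|\delta f|/n.\tag{5}$$
With $\mathbb A=G=\mathbb F$, this is Theorem 3(a). ∎

For Theorem 2, put $q=\lceil C_2Q\rceil$, where $C_2$ is a large constant. We first show that $F$ is $q$-locally acyclic over $\mathbb R$. If $q\ge n$, take $R=\mathcal V$.

Otherwise, fix $U$ with $|U|\le2^{k+2}q$. Apply Theorem 1(b) in each degree $-1\le j\le k$, with
$$p=\frac{q}{4n},\qquad\gamma=\lambda n,\qquad\ell=\big\lceil\log\big(2^{k+6}(k+2)q\big)\big\rceil.$$
For large $C_2$ we have $\varepsilon/\gamma\le C\ell/\sqrt{\lambda q}<1$. So $F[S\cup U]$ is $k$-acyclic except with probability $5(k+2)e^{-\ell}\le1/4$. Also $\mathbb P(|S|>q)\le1/4$. Conditioning $S$ on avoiding both failures gives the required set $R$.

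Take the sets $V(\sigma)$ from Lemma 3. For $j\le k$, the group $H_j(F[V(\sigma)];\mathbb Z)$ is finite. By the Smith normal form, its order divides a nonzero minor of the boundary matrix $\partial_{j+1}$. That matrix has at most $(2^{k+2}q)^{k+1}$ rows, and its columns have norm at most $\sqrt{k+2}$. Hadamard's inequality bounds the order by $\exp(Cq^{k+1})$, and hence by $P$. So (5) applies with $\mathbb A=\mathbb Z[1/P!]$, which proves the bound on $h(F;G)$.

Finally, $P!$ annihilates all these groups. In (4) we can therefore arrange, by induction, that $(P!)^{j+2}\kappa(\sigma)$ is integral for each $j$-face $\sigma$. An integral $j$-cycle $\zeta$ of $F$ satisfies $\zeta=\partial\kappa(\zeta)$, so $(P!)^{j+2}\zeta$ is an integral boundary. ∎

## Appendix C: Proof of Theorem 3(b)

All coefficients here lie in $\mathbb F$. Let $Y$ be a complex whose vertices lie in $\mathcal V$. Call $Y$ *$(j,\Lambda)$-expanding* if $|\delta f|\ge\Lambda|f|_B$ for all signals of degree at most $j$.

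**Lemma 4.** If $Y$ is $(j,\Lambda)$-expanding with $j\ge0$ and $\Lambda\ge2$, then every vertex link is $(j-1,\Lambda)$-expanding.

*Proof.* Let $K=\operatorname{lk}(v)$. An $i$-signal on $Y$ is a pair $(g,g')\in C^i(Y-v)\oplus C^{i-1}(K)$, and
$$\delta(g,g')=(\delta g,\ g|_K-\delta g').$$
Let $f\in C^{i-1}(K)$ with $0\le i\le j$. Expansion applied to $(0,f)$ gives $(g,g')\in C^{i-1}(Y)$ such that
$$|\delta g|+\big|f-g|_K+\delta g'\big|\le|\delta f|/\Lambda.\tag{6}$$
Choose $u$ to minimize $d=\big|g|_K-\delta u\big|$. The coboundary of $(g,u)$ has support of size $|\delta g|+d$. Apply expansion to $(g,u)$ and restrict to the subcomplex $K$. This gives $d\le(|\delta g|+d)/\Lambda$, so $d\le|\delta g|$. By the triangle inequality, $|f|_B$ is at most the left side of (6). ∎

Let $X_t$ be the set formed by $t$ independent uniform draws from $\mathcal V$. The next proof extends a cocycle from a sample to the whole complex, in the spirit of dense property testing [22].

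**Lemma 5.** There are constants $1/2=a_{-1}\ge a_0\ge a_1\ge\dots$, all positive, with the following property. If $Y$ is $(j,hn)$-expanding, $hn\ge2$, and $t^{a_j}\ge2/h$, then $Y[X_t]$ is $j$-acyclic except with probability $\exp(-t^{a_j})$.

*Proof.* Expansion in degree $-1$ says that $Y$ has at least $hn$ vertices. Thus $h\le1$, and the case $j=-1$ follows from $(1-h)^t\le e^{-\sqrt t}$. Let $j\ge0$, assume the lemma in lower degrees, and put $a=a_{j-1}$.

Say that $X$ *dominates* $U$ if $\operatorname{lk}(\rho)[X]$ is $(j-|\rho|)$-acyclic for every nonempty face $\rho\subseteq U\setminus X$. We use two facts.

**(D1)** If $X$ dominates $U$, and $Z$ is a union of complexes $Y[X\cup U']$ with $U'\subseteq U$, then $H^i(Z)\to H^i(Y[X])$ is injective for $i\le j$.

To see this, filter the relative cochain complex by the number of vertices outside $X$. The graded pieces are sums of cochain complexes of $\operatorname{lk}(\rho)[X]$, shifted by $|\rho|$. Hence $H^i(Z,Y[X])=0$.

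**(D2)** If $s^a\ge2/h$, then $X_s$ fails to dominate a fixed set $U$ with probability at most $(|U|+1)^{j+1}\exp(-s^a)$.

This follows from repeated use of Lemma 4, the induction hypothesis, and a union bound over $|\rho|\le j+1$.

*Step 1: stabilization.* Let $s$ be large in terms of $j$, with $s^a\ge2/h$. Take independent copies $T_0,T_1,\dots$ of $X_s$, and put $S_i=T_0\cup\dots\cup T_i$. Let $d_i$ be the rank of $H^j(Y[S_i])\to H^j(Y[T_0])$. These ranks are nonincreasing and at most $s^{j+1}$. So some deterministic index $i<s^{2j+4}$ satisfies $\mathbb P(d_{i+1}<d_i)\le s^{-j-3}$.

Put $S=S_i$ and $T=T_{i+1}$. Let $E$ be the event that $d_{i+1}=d_i$, that $T_0$ dominates $S\cup T$, and that $S$ and $T$ dominate each other. By (D2), $\mathbb P(E^c)\le2s^{-j-3}$. On $E$, both $H^j(Y[S\cup T])$ and $H^j(Y[S])$ inject into $H^j(Y[T_0])$ with the same image. The restriction from the first to the second is therefore onto.

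With probability at least $3/4$, the sets $T_0,\dots,T_i$ are such that $E$ fails with conditional probability at most $\eta=8s^{-j-3}$. Fix such sets. We show that $H^j(Y[S])=0$.

*Step 2: extension.* Call $\rho\subseteq\mathcal V\setminus S$ *good* if $S$ dominates $\rho$ and $H^j(Y[S\cup\rho])\to H^j(Y[S])$ is onto. Subsets of good sets are good, and $T\setminus S$ is good on $E$. By considering the first $j+2$ draws of $T$, we see that $\tau\setminus S$ is good for all but $\eta n^{j+2}$ sets $\tau$ of size $j+2$.

Let $f_\emptyset$ be a $j$-cocycle on $Y[S]$. We construct compatible cocycles $f_\rho$ on $Y[S\cup\rho]$ for all good $\rho$, by induction on $|\rho|$. Those already constructed glue to a cocycle $f_Z$ on $Z=\bigcup_{\rho'\subsetneq\rho}Y[S\cup\rho']$. Choose a cocycle $g$ on $Y[S\cup\rho]$ whose class extends that of $f_\emptyset$. By (D1), $g|_Z-f_Z=\delta u$ for some $u$. Extend $u$ by zero and put $f_\rho=g-\delta u$.

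Define $f(\sigma)=f_{\sigma\setminus S}(\sigma)$ when $\sigma\setminus S$ is good, and $f(\sigma)=0$ otherwise. Then $|\delta f|\le\eta n^{j+2}$. By expansion, $f$ equals a coboundary outside at most $\eta n^{j+1}/h$ faces. The set $T$ contains one of these faces with probability at most $\eta s^{j+1}/h\le8/s$.

Hence some outcome in $E$ contains none of them. For this outcome, $f$ is a cocycle on $Y[S\cup T]$ and a coboundary on $Y[T]$. Since $T$ dominates $S$, (D1) makes it a coboundary on $Y[S\cup T]$. Thus $f_\emptyset$ is a coboundary.

*Step 3: amplification.* Given $t$, take $s=\lfloor t^{1/(2j+6)}\rfloor$. Among the $t$ draws, choose $s$ disjoint blocks of $(i+1)s$ draws. By Steps 1 and 2, each block has $H^j=0$ with probability at least $3/4$. If such a block dominates $X_t$, then $H^j(Y[X_t])=0$ by (D1). Including the lower degrees, the failure probability is at most
$$4^{-s}+s(t+1)^{j+1}e^{-s^a}+e^{-t^a}.$$
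If $a_j$ is small enough, the condition $t^{a_j}\ge2/h\ge2$ guarantees the requirements on $s$ and makes this sum at most $\exp(-t^{a_j})$. ∎

We now prove Theorem 3(b). If $hn<2$, take $q=n$ and $R=\mathcal V$. Otherwise, take $q=\lceil(2/h)^C\rceil$ with $C$ large, and fix $U$ with $|U|\le2^{k+2}q$. By Lemma 5 and (D2) with $j=k$, with probability at least $1/2$ the complex $F[X_q]$ is $k$-acyclic and $X_q$ dominates $U$. On this event $F[X_q\cup U]$ is $k$-acyclic by (D1). Let $R$ be $X_q$ conditioned on this event. Since $\mathbb P(\tau\subseteq X_q)\le(q/n)^{|\tau|}$, it satisfies Definition 3. ∎

## Appendix D: Proof of Theorem 4

We encode a well-conditioned linear system in a complex and then reduce the number of vertices. Encodings of linear systems by complexes appear in [23]. The reduction by random coloring is due to Newman [24], who used it to produce large torsion. Here we must also keep a spectral gap.

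*Step 1: a linear system.* Let $N\ge1$. By Bertrand's postulate, there is a prime $4^N<\mathfrak p<2\cdot4^N$. Write $2\cdot4^N-\mathfrak p=\sum_{i<N}e_i4^i$ with $e_i\in\{0,1,2,3\}$. For $x=(a_0,\dots,a_N,y_0,\dots,y_N)$, let $Ax$ list the linear forms
$$2a_i-a_{i+1},\quad 2y_{i+1}-y_i-e_ia_i\quad(0\le i<N),\qquad y_0,\qquad 2a_N-y_N.$$
Define $x^*$ by $a_i=2^i$ and $y_i=2^{-i}\sum_{l<i}e_l4^l$. All forms vanish at $x^*$ except the last, which equals $2^{-N}\mathfrak p$.

We claim that
$$\|x\|\le C\|Ax\|\quad\text{for all real }x.\tag{7}$$
Write $x=a_N2^{-N}x^*+(a',y')$, so that $a'_N=0$. The first family of forms gives $2\|a'\|\le\|a'\|+\|Ax\|$. The second family and the form $y_0$ give $2\|y'\|\le\|y'\|+3\|a'\|+2\|Ax\|$. Thus $\|a'\|\le\|Ax\|$ and $\|y'\|\le5\|Ax\|$. The last form equals $4^{-N}\mathfrak p\,a_N-y'_N$, so $|a_N|\le6\|Ax\|$. Since $\|2^{-N}x^*\|\le2$, (7) follows.

*Step 2: a complex of bounded degree.* A *substitution* replaces a partial sum $s$ of one form by a new variable $u$, and adds the form $s-u$. Suppose that each original form is split into boundedly many forms in this way. It is then the sum of its descendants. Each new variable is a bounded combination of these descendants and of the original variables in that form. Hence (7) persists. Also, $x^*$ extends over $\mathbb Z[1/2]$ so that exactly one form is nonzero, with value $2^{-N}\mathfrak p$.

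Each original form has at most six terms of the shape $\pm$(variable), counted with multiplicity. Use substitutions to reduce to forms with at most three terms. Then substitute separately for each term of each three-term form. Every form is now of one of three kinds:

- a sum $u+u'+u''$, where these triples of variables are pairwise disjoint;
- a form $\pm u\pm u'$, where exactly one of the two variables belongs to a triple;
- the form $y_0$.

Represent each triple by three facets of a $(k+1)$-simplex, with the boundary orientation. Represent every other variable by an oriented $k$-simplex. Take all these simplices vertex-disjoint, and call the $k$-faces that represent variables *live*.

For each two-term form, list the vertices of $u$, then $k+1$ new vertices, then the vertices of $u'$. Add every set of $k+2$ consecutive entries as a face, and declare every set of $k+1$ consecutive entries live. Each added $(k+1)$-face has exactly two live facets. Indeed, any other facet contains both end entries, so it contains a new vertex and is not consecutive.

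On signals supported on live faces, $\delta$ thus produces a chain of two-term forms joining $u$ to $u'$. Transposing two vertices of $u'$ in the list reverses the relative sign, so either sign can be obtained. Up to the signs of forms and new variables, this chain arises from the given form by substitutions.

We obtain a complex $K$ with $O(N)$ vertices and bounded vertex degrees. Its coboundary on live faces, together with the form $y_0$, is a system that satisfies (7). We continue to call it $A$.

*Step 3: compression.* Take $N=\lfloor cm^{k+1}\rfloor$, and color the vertices of $K$ independently and uniformly from $\{1,\dots,m\}$. A bad event is that an edge is monochromatic, or that two distinct $k$-faces receive the same set of $k+1$ colors. Each has probability at most $C/m$, and at most $C/m^{k+1}$ in the case of two disjoint faces. The bad events involving a given vertex therefore have total probability at most $C/m+CN/m^{k+1}$.

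For small $c$ and large $m$, the events sharing a vertex with any given bad event, itself included, have total probability at most $1/8$. Under this condition, the asymmetric Lovász local lemma [25] gives a coloring with no bad event. This coloring is injective on $k$-faces and on $(k+1)$-faces, and it preserves their incidences. We identify these faces with their images.

Let $Y$ have vertices $1,\dots,2m$ and a complete $k$-skeleton, and put $o=2m$. Its $(k+1)$-faces are those of $K$, together with $\{o\}\cup\sigma$ for each $k$-face $\sigma\not\ni o$ that is not live or that represents $y_0$.

Modulo a coboundary, any $k$-signal $f$ vanishes on the faces containing $o$. Then $\delta f(o\sigma)=f(\sigma)$. Splitting $f$ into its live part and the rest gives
$$\|\delta f\|^2=\|f_{\rm rest}\|^2+\|Af_{\rm live}+A'f_{\rm rest}\|^2.$$
The matrix $A'$ has boundedly many nonzero entries, all $\pm1$, in each row and column. By (7), $\|f\|\le C\|\delta f\|$, so $\min\Sigma_k(Y)\ge c$. For $j<k$, the complete skeleton gives $\Sigma_j(Y)=\{2m\}$.

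The vector $x^*$ defines a signal $f^*$ supported on the live faces. Its coboundary is supported on one face, where it equals $\pm2^{-N}\mathfrak p$. At least $N$ values of $f^*$ are nonzero, both over $\mathbb R$ and modulo $\mathfrak p$.

*Step 4: blow-up.* Replace each vertex of $Y$ by a class of $t$ vertices. Let $F$ consist of the sets of at most $k+2$ vertices whose classes form a face of $Y$. Then $F$ has $n=2mt$ vertices and a complete $k$-skeleton.

To estimate $\lambda(F)$ we may drop the restriction on size, since $\lambda$ depends only on the $(k+1)$-skeleton. Identify signals with the exterior algebra of $\bigoplus_v\mathbb R^t$, modulo the monomials whose classes do not form a face of $Y$. In each class $v$, choose an orthonormal basis that begins with the normalized all-ones vector $\mathbf e_v$. Then $\delta$ is multiplication by $\sqrt t\sum_v\mathbf e_v$.

Fix a monomial $\omega$ in the remaining basis vectors, with set of classes $\rho\in Y$. Its products with monomials in the $\mathbf e_v$ span an orthogonal summand of the cochain complex. Up to a degree shift and the factor $\sqrt t$, this summand is the cochain complex of $\{\sigma:\sigma\cup\rho\in Y\}$. For $\omega=1$, that complex is $Y$. Otherwise it is a cone. All nontrivial eigenvalues of a cone are at least 1, by the identity $\delta f(o\sigma)=f(\sigma)$ used above, with $o$ now its apex. Hence $\lambda(F)\ge ct/n=c/(2m)$.

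Finally, let $f$ be the pullback of $f^*$ to $F$. Over $\mathbb R$ we have $|\delta f|=t^{k+2}$, while modulo $\mathfrak p$ we have $\delta f=0$. Let $\delta_\Delta$ be the coboundary of the full simplex on the vertices of $F$. Half of the vertices lie in the classes $m+1,\dots,2m$, which meet no face in the support of $f$. Adding any such vertex to a face in the support gives a nonzero value of $\delta_\Delta f$. On the other hand, $\delta_\Delta$ kills coboundaries, and each $k$-face lies in fewer than $n$ sets of size $k+2$. So over either field,
$$n|f|_B\ge|\delta_\Delta f|\ge\frac n2|f|\ge\frac n2Nt^{k+1}.$$
It follows that $h(F;\mathbb R)\le1/(mN)\le Cm^{-(k+2)}$. It also follows that $f$ represents a nonzero class in $H^k(F;\mathbb F_{\mathfrak p})$, where $\mathfrak p>4^N\ge\exp(cm^{k+1})$. ∎
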